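# Treewidth and the Limits of Exact Contract Design over Polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far structural restrictions help in computing an optimal linear contract when the agent has separable quadratic costs and polymatroid capacity constraints. Klimm, Lippke, and Warode proved this problem NP-hard for cut-based rank functions and asked which polymatroids give best responses with polynomially many breakpoints. For cut-based rank functions on $n$ activities with treewidth $k$, we show that the worst-case number of breakpoints is $n^{\Theta(k)}$ for fixed $k$. Exact optimization is W[1]-hard in $k$. On inputs of length $N$ it takes time $N^{O(k)}$, and under the Exponential Time Hypothesis the exponent cannot be reduced to $o(k)$. The lower bounds hold when all rewards are $1$ or $3$ and the constraints come from machines that each serve at most two activities.

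We also show that a minor-closed class of matroids representable over a fixed finite field has polynomially many breakpoints if and only if its branch-width is bounded. Laminar polymatroids have polynomially many breakpoints regardless of their height.

## 1 Introduction

A principal who delegates work must decide how much of the reward to give away. When the agent divides continuous effort among activities that compete for resources, a larger share changes both the amount of effort and its distribution.

Klimm, Lippke, and Warode [KLW26] model the resources by a polymatroid. For quadratic costs, they show that the best response is piecewise affine in the share. An optimal contract can be computed with a number of operations polynomial in the number $n$ of activities and the number $B$ of breakpoints. In general, $B$ is exponential and the problem is NP-hard. They bound $B$ polynomially for partition polymatroids and for laminar polymatroids of logarithmic height, and ask which other polymatroids admit such bounds.

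Their hard instances are dense, since each step of the construction couples a new activity to all earlier ones. In applications, a resource is often shared by only a few activities. This raises the question: *How much interaction between activities can exact contract design tolerate?* We answer it in terms of width.

- **Bounded width.** Cut-based rank functions of treewidth $k$ have $n^{O(k)}$ breakpoints. Polynomial bounds also hold for all laminar polymatroids, a case left open in [KLW26], and for matroids of bounded branch-width over a fixed finite field (Theorem 3.1).

- **Dependence on the width.** Our main result is that the exponent must grow linearly with $k$. For fixed $k\ge2$, there are instances with $n^{\lfloor(k+1)/3\rfloor-o(1)}$ breakpoints (Theorem 4.2). Algorithms that avoid enumerating the breakpoints face the same barrier. The problem is W[1]-hard in $k$, and the Exponential Time Hypothesis (ETH) excludes an exponent $o(k)$ (Theorem 4.1).

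- **Unbounded width.** Graphic matroids of planar graphs can have $n^{\Omega(\log n)}$ breakpoints (Theorem 5.1). Among minor-closed classes of matroids over a fixed finite field, bounded branch-width is therefore the exact condition for polynomially many breakpoints (Theorem 5.2).

**Techniques.** The hard instances decode a truth assignment from the share. The sign of a shifted share gives the first bit. Saturated edges then translate the share seen by all later activities, which exposes the next bit. Sharing one copy of each bit would create large treewidth, and recomputing each bit wherever it is needed would create exponential size. We share bits within blocks of $g$ and recompute them between blocks. This decodes $gh$ bits with treewidth $O(g)$ and size about $2^h$.

As in [KLW26], the reward must stay below a line between the designated shares. They achieve this by a detailed analysis of each transition. We need only a Lipschitz bound on the transition, and we dominate it with ten additional pairs of activities. This also gives a short proof of their NP-hardness theorem.

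**Related work.** From [KLW26] we take the ideas of copying a reward curve into two windows, bounding it by a line, and adding a capped activity to turn contact with the line into a utility threshold. Simulating circuits by flows with geometrically scaled capacities goes back to Goldschlager, Shaw, and Staples [GSS82].

Eppstein [Epp18] proves an $n^{O(k)}$ bound for the one-parameter closure problem at treewidth $k$. He leaves open superlinear lower bounds, hardness, and polynomial bounds for more parameters. Hrubeš and Yehudayoff [HY23] study the corresponding question for formulas. Quadratic costs lead to two parameters, so we prove the bound we need (Lemma A.1). For linear objectives, every polymatroid has polynomially many critical regions for a fixed number of parameters [MW26].

Recomputing a coarse estimate of a parameter in order to refine it is the idea behind the parametric shortest-path lower bounds of Carstensen [Car83] and Mulmuley and Shah [MS01]. Gajjar and Radhakrishnan [GR19] extend these bounds to planar graphs and, through grid minors, to graphs of large treewidth. Theorem 5.1 transfers their bound to rank functions.

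## 2 Preliminaries

**Contract model.** An instance consists of a polymatroid rank function $f$ on a set $E$ of $n$ activities, rewards $m\ge0$, and curvatures $\beta>0$. Write $x(S)=\sum_{e\in S}x_e$ and $P(f)=\{x\ge0: x(S)\le f(S)\text{ for all }S\}$. A set $S$ is *tight* for $x$ if $x(S)=f(S)$.

At a share $\alpha\ge0$, the best response $x^\star(\alpha)$ maximizes $\alpha m^\top x-\sum_e\beta_ex_e^2/2$ over $P(f)$. Its reward is $r(\alpha)=m^\top x^\star(\alpha)$, and $\mathrm{OPT}=\max_{\alpha\in[0,1]}(1-\alpha)r(\alpha)$. A *breakpoint* is a share near which $x^\star$ is not affine, and $B$ counts the breakpoints in $(0,1)$. Multiplying $\beta$ by $\sigma>0$ changes the response to $x^\star(\alpha/\sigma)$, so we may work with large shares and rescale afterwards.

**Known facts.** Put $w_e=1/\beta_e$ and $t_e=m_e/\beta_e$. The *marginal* of $e$ at $x$ is $\alpha m_e-\beta_ex_e$, and $\rho_e(\alpha)$ is its value at $x^\star(\alpha)$. We use the following results of [KLW26].

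- **(F1)** A point of $P(f)$ is the best response if and only if its marginals are nonnegative and, for every $\theta>0$, the activities with marginal at least $\theta$ form a tight set (Proposition 3.1).
- **(F2)** For $\theta>0$, the set $\{e:\rho_e(\alpha)\ge\theta\}$ minimizes $F_{\alpha,\theta}(S)=f(S)-\alpha t(S)+\theta w(S)$ (Theorem 3.3).
- **(F3)** The map $x^\star$ is continuous and has finitely many affine pieces, and $r$ is nondecreasing (Lemmas 3.4 and 3.5).
- **(F4)** An optimal contract can be computed with $\mathrm{poly}(n,B)$ arithmetic operations and rank evaluations (Theorem 3.7). For the cut instances defined next, the best response to a rational share can be computed in polynomial time (Appendix C.8).

**Classes of instances.** A *cut instance* has $f(S)=\mathrm{cut}_D(S)+\omega(S)$, where $\mathrm{cut}_D(S)$ is the capacity leaving $S$ in a digraph $D$ on $E$. Its rewards are positive, its data are rational and given in binary, and $N$ is its encoding length. Its *treewidth* is that of the undirected graph underlying $D$.

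In a *machine instance*, all rewards lie in $\{1,3\}$, each machine serves one or two activities, and $f(S)$ is the total capacity of the machines serving some member of $S$. This is a cut instance. A machine of capacity $2c$ serving $u$ and $v$ gives two opposite arcs of capacity $c$ and adds $c$ to $\omega_u$ and $\omega_v$. A machine serving only $v$ adds its capacity to $\omega_v$.

A polymatroid is *laminar* if $P(f)$ is defined by $x\ge0$ and the constraints of a family of pairwise nested or disjoint sets. A matroid with rank function $f$ has *branch-width* at most $k$ if $E$ is the leaf set of a cubic tree in which each edge splits $E$ into sets $A,A'$ with $f(A)+f(A')-f(E)<k$.

## 3 Exact computation for bounded width

By (F2), the positive marginals trace creases of the concave function $\min_SF_{\alpha,\theta}(S)$. For bounded width, this function has a formula of logarithmic depth in the operations $\min$ and $+$, which limits the number of creases. Appendix A gives the details.

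**Theorem 3.1.** *Let $n\ge2$ and $k\ge1$.*

1. *A cut instance of treewidth at most $k$ has $B\le n^{O(k)}$, and an optimal contract can be computed in time $n^{O(k)}N^{O(1)}$.*
2. *An instance on a laminar polymatroid has $B\le n^{O(1)}$.*
3. *An instance on a matroid of branch-width at most $k$ that is representable over a finite field $\mathbb F$ has $B\le n^{O(k^2\log|\mathbb F|)}$.*

By (F4), laminar polymatroids of any height thus admit exact optimization with polynomially many operations.

## 4 Hardness in terms of treewidth

The next two theorems show that the exponent in Theorem 3.1(1) has the right order. All results of this section are proved in Appendix B.

**Theorem 4.1.** *Consider the problem of deciding whether $\mathrm{OPT}\ge\vartheta$ for a rational $\vartheta$ and a machine instance of treewidth at most $k$.*

1. *It is W[1]-hard with parameter $k$.*
2. *Under ETH, it cannot be solved in time $\phi(k)N^{o(k)}$ for any computable $\phi$.*
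3. *Under the Strong ETH, it cannot be solved in time $O(N^{\lfloor(k+1)/3\rfloor-\varepsilon})$ for any fixed $k\ge5$ and $\varepsilon>0$.*

**Theorem 4.2.** *Let $k\ge2$ and $g=\lfloor(k+1)/3\rfloor$. For infinitely many $n$, there is a machine instance of treewidth at most $k$ with*
$$B\ge\Big(\frac{n}{20g^2\log_2n}\Big)^{g}.$$

Both follow from one construction, in which the distance between the reward and a line counts violated clauses. For a CNF formula and an assignment $b\in\{\pm1\}^d$, where $+1$ means true, let $\mathrm{viol}(b)$ be the number of violated clauses. We assume that no clause contains a variable twice.

**Theorem 4.3.** *Let $g,h\ge1$. Given a CNF formula with $d=gh$ variables and $M\ge0$ clauses, one can compute in time $2^h(d+M)^{O(1)}$ a machine instance of treewidth at most $3g-1$ with $2^h\le n\le(10d+M)g2^{h+1}$, together with rationals $p$, $q>0$, and $0<\alpha_0<\alpha_1$, such that the following holds. There are distinct shares $\alpha_b\in(\alpha_0,\alpha_1)$, for $b\in\{\pm1\}^d$, with*
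$$r(\alpha_b)=p+q\alpha_b-4\,\mathrm{viol}(b),$$
*and every other $\alpha\ge\alpha_0$ satisfies $r(\alpha)<p+q\alpha-4\min_b\mathrm{viol}(b)$.*

## 5 Minor-closed classes

Polynomial bounds already fail for planar structure, as we prove in Appendix C.

**Theorem 5.1.** *For infinitely many $n$, there is an instance with $B\ge n^{\Omega(\log n)}$ on the graphic matroid of a planar graph. The same holds for cut instances on planar graphs.*

Planar graphs are the only obstruction in the following two settings.

**Theorem 5.2.**

1. *Let $\mathcal M$ be a minor-closed class of matroids representable over a fixed finite field. Then $B$ is bounded by a polynomial in $n$ over all instances on $\mathcal M$ if and only if $\mathcal M$ has bounded branch-width.*
2. *Let $\mathcal G$ be a minor-closed class of graphs. Then $B$ is bounded by a polynomial in $n$ over all cut instances on $\mathcal G$ if and only if $\mathcal G$ has bounded treewidth.*

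*Proof.* Sufficiency is Theorem 3.1. For every finite field and planar graph $H$, the matroids representable over that field that do not have the graphic matroid of $H$ as a minor have bounded branch-width [GGW07]. Likewise, the graphs without an $H$-minor have bounded treewidth [RS86]. A class of unbounded width therefore contains all planar graphic matroids, or all planar graphs, and Theorem 5.1 applies. ∎

The assumption on the field cannot be dropped. Uniform matroids form a minor-closed class of unbounded branch-width, and they are laminar.

## 6 Conclusion and open problems

For quadratic costs, bounded treewidth makes exact contract design polynomial, and under ETH the degree of the polynomial must grow linearly with the width. We have not determined the constant in the exponent, or the best exponent for laminar polymatroids. Theorem 5.2 classifies the number of breakpoints, and it does not exclude a polynomial algorithm for planar instances that avoids enumerating them. It also remains open whether Theorem 4.1 holds with pathwidth in place of treewidth.

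## A Omitted proofs for Section 3

A *formula* is a binary tree with affine functions at its leaves and gates $\min$ and $+$. A *piece* is an affine function that agrees with the formula on a nonempty open set. The formula is concave and equals the minimum of its pieces. The induction below follows the pattern of Khovanskii's Rolle-type arguments [Kho91].

**Lemma A.1.** *A formula of depth at most $H\ge1$ on $\mathbb R^2$ has at most $8\cdot36^H$ pieces.*

*Proof.* Take a triangle $T$ in whose interior every piece appears, defined by the nonnegativity of three affine functions. A small perturbation of the leaves keeps a piece close to every old piece. We may therefore assume that the coefficients of the leaves and of these three functions are algebraically independent.

A *test* $\gamma$ is a min gate or a side of $T$. For a gate, let $\delta_\gamma$ be the difference of its two inputs, and let its height $|\gamma|\ge1$ be $H$ minus its distance from the root. For a side, let $\delta_\gamma$ be its defining function and put $|\gamma|=0$.

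We first establish general position. A *selection* $\sigma$ picks one input at every min gate and turns each $\delta_\gamma$ into an affine function $\delta^\sigma_\gamma$. For the gates, these are linearly independent as formal combinations of leaves. Indeed, take a deepest gate of a nontrivial combination. A leaf contributing to its unselected input occurs in no other term.

Hence any two of the functions $\delta^\sigma_\gamma$ have exactly one common zero, and no three have one. At every point some selection agrees with the formula, so no three of the functions $\delta_\gamma$ vanish together.

For distinct tests, let $Z(\gamma,\gamma')$ count the common zeros of $\delta_\gamma$ and $\delta_{\gamma'}$ in $T$. We show by induction on $|\gamma|+|\gamma'|$ that
$$Z(\gamma,\gamma')\le6^{|\gamma|+|\gamma'|}.$$
This is clear for two sides. Otherwise let $|\gamma|\le|\gamma'|=j$, where $j\ge1$. Let $U$ consist of the tests other than $\gamma,\gamma'$ that are sides or lie below $\gamma$ or $\gamma'$. All have height less than $j$, and at most $2\cdot2^{j-i}$ have height $i$.

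Prescribe a nonzero sign for each test in $U$, positive on the sides, and consider the zeros of $\delta_\gamma$ with these signs. Choose a selection $\sigma$ that follows the signs. By induction from the leaves, this set of zeros is unchanged if we replace each $\delta$ by $\delta^\sigma$, and $\delta_{\gamma'}=\delta^\sigma_{\gamma'}$ on it. The selection at $\gamma$ is irrelevant, since its inputs agree there. The set is thus empty or a bounded open segment, and it contains at most one zero of $\delta_{\gamma'}$.

Every point counted by $Z(\gamma,\gamma')$ lies on one of these segments. Each segment has two endpoints, each counted by $Z(\gamma,\gamma'')$ for some $\gamma''\in U$. Such a point ends at most two segments, since it determines all signs except that of $\gamma''$. Therefore
$$Z(\gamma,\gamma')\le\sum_{\gamma''\in U}Z(\gamma,\gamma'')\le\sum_{i<j}2\cdot2^{j-i}\,6^{|\gamma|+i}\le6^{|\gamma|+j}.$$

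Since $\sum_\gamma6^{|\gamma|}\le3+\sum_{j=1}^H2^{H-j}6^j\le2\cdot6^H$, at most $2\cdot36^H$ points of $T$ are zeros of two tests. Prescribing nonzero signs for all tests cuts out open convex polygons in $T$, on each of which the formula is affine. Their union is dense in $T$. Each has one of these points as a vertex, and each point is a vertex of at most four polygons. ∎

A *description* of $f$ is a graph with a finite set of labels for each vertex. Each vertex has a cost depending on its label, and each edge has a cost depending on the labels of its ends. Every cost is $+\infty$ or an affine function of $u\in\mathbb R^E$. For all $u$, the minimum total cost must equal $\min_S(f(S)-u(S))$.

**Lemma A.2.** *If $f$ has a description with $\nu\ge2$ vertices, treewidth at most $k\ge1$, and at most $Q\ge2$ labels per vertex, then $B\le\nu^{O(k\log Q)}$.*

*Proof.* In a graph of treewidth at most $k$, one can delete at most $k+1$ vertices and split the rest into two nonadjacent sets of size at most $2\nu/3$. Minimize over the labels of the deleted vertices, add their cost to the minima of the two sides, and recurse, dropping infinite terms. This gives a formula of depth $O(k\log Q\log\nu)$. With $u=\alpha t-\theta w$, it computes $G(\alpha,\theta)=\min_SF_{\alpha,\theta}(S)$. By Lemma A.1, $G$ has $\Pi\le\nu^{O(k\log Q)}$ pieces.

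Suppose $\theta=\rho_e(\alpha)>0$. By (F2) and continuity, both $\{e':\rho_{e'}(\alpha)\ge\theta\}$ and $\{e':\rho_{e'}(\alpha)>\theta\}$ minimize $F_{\alpha,\theta}$. Their $w$-values differ, so $G$ is not differentiable at $(\alpha,\theta)$, and two distinct pieces agree there.

The graph of each $\rho_e$ thus lies in a fixed union of at most $\Pi^2$ lines, including the line $\theta=0$. At a breakpoint, some $\rho_e$ passes from one of these lines to another. Hence $B\le\Pi^4$. ∎

*Proof of Theorem 3.1.* (1) The graph of the cut instance is a description with two labels, which record membership in $S$.

For the algorithm, find the separators by exhaustive search. Compute the pieces of all subformulas from the leaves upward, discarding redundant affine functions by linear programming. Lemma A.1 applies to every subformula, so this takes time $n^{O(k)}N^{O(1)}$. Intersecting the lines in the proof of Lemma A.2 gives a list of shares that contains all breakpoints. Add $0$ and $1$, and compute the best responses at the listed shares in $[0,1]$ by (F4). Between consecutive shares, maximize the quadratic function $(1-\alpha)r(\alpha)$.

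(2) Form the forest of the constraint sets, and attach each activity to the smallest set containing it. The forest has at most $3n$ vertices. A laminar system is totally unimodular, so by duality $f(S)$ is the least total rank of a family of constraint sets covering $S$.

Use the labels $0$ and $1$, where label $0$ is free. A constraint set $L$ with label $1$ pays $f(L)$ unless it has a parent with label $1$. An activity $e$ with label $1$ pays $-u_e$ and requires label $1$ at its parent. The paying sets cover the activities with label $1$. Conversely, any cover yields a labeling of no greater cost, by giving label $1$ to all constraint sets contained in its members. This is a description of treewidth one.

(3) Root the branch decomposition by subdividing an edge. For a node $a$, let $E_a$ be the set of elements below it. The space $V_a=\mathrm{span}(E_a)\cap\mathrm{span}(E\setminus E_a)$ has dimension at most $k$. For $S\subseteq E$, put $X_a=\mathrm{span}(S\cap E_a)\cap V_a$. If $a$ has children $a',a''$, then
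$$f(S\cap E_a)=f(S\cap E_{a'})+f(S\cap E_{a''})-\dim(X_{a'}\cap X_{a''}),$$
$$X_a=(X_{a'}+X_{a''})\cap V_a.$$
The first identity holds because $\mathrm{span}(E_{a'})\cap\mathrm{span}(E_{a''})\subseteq V_{a'}\cap V_{a''}$. For the second, write $v\in X_a$ as $v'+v''$ with $v'\in\mathrm{span}(S\cap E_{a'})$ and $v''\in\mathrm{span}(S\cap E_{a''})$. Then $v'=v-v''\in\mathrm{span}(E\setminus E_{a'})$, so $v'\in X_{a'}$. Likewise $v''\in X_{a''}$, and the reverse inclusion is immediate.

Label each inner node by a pair $(X_{a'},X_{a''})$ of subspaces of $V_{a'}$ and $V_{a''}$, at cost $-\dim(X_{a'}\cap X_{a''})$. Label each leaf $e$ by its membership in $S$, at cost $f(\{e\})-u_e$ if it is a member. Infinite edge costs enforce consistency. This is a description of treewidth one with at most $2n$ vertices and $Q\le|\mathbb F|^{2k^2}$. ∎

## B Omitted proofs for Section 4

### B.1 Signed networks

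A *signed network* is an undirected graph with edge capacities $c_{uv}>0$ in which each node has a *sign* $s_v\in\{\pm1\}$, a *weight* $w_v>0$, and a *center* $a_v\in\mathbb R$. A *flow* satisfies $\varphi_{uv}=-\varphi_{vu}$ and $|\varphi_{uv}|\le c_{uv}$. Its net outflow at $v$ is $y_v=\sum_u\varphi_{vu}$. At a parameter $z\in\mathbb R$, the *potential* of $v$ is
$$\pi_v=s_v(z-a_v)-y_v/w_v.$$
The flow is an *equilibrium* if $\varphi_{uv}=c_{uv}$ on every edge with $\pi_u>\pi_v$.

These are the optimality conditions for minimizing $\sum_v(y_v-w_vs_v(z-a_v))^2/w_v$ over all flows. So an equilibrium exists. Its vector $y(z)$ is the projection of $(w_vs_v(z-a_v))_v$ onto a fixed convex set in the norm $\|y\|^2=\sum_vy_v^2/w_v$, and is therefore unique.

The *output* of the network is $R(z)=\sum_vs_vy_v(z)$. Outputs of disjoint networks add. Write $[x]_c=\max\{-c,\min\{x,c\}\}$.

**Lemma B.1.**

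1. *The output is Lipschitz with constant $\sum_vw_v$.*
2. *In equilibrium, $|\pi_v|\le\max_u|z-a_u|$ for all $v$.*
3. *Two nodes of opposite signs with common weight $w$ and center $a$, joined by an edge of capacity $c$, have output $2[w(z-a)]_c$.*

*Proof.* (1) Let $W=\sum_vw_v$. Projections are nonexpansive, so $\|y(z)-y(z')\|\le\sqrt W|z-z'|$. The Cauchy–Schwarz inequality gives $|R(z)-R(z')|\le\sqrt W\|y(z)-y(z')\|$.

(2) The nodes of maximum potential have nonnegative total outflow. So one of them has $y_u\ge0$, and hence $\pi_u\le|z-a_u|$. The argument for the minimum is symmetric.

(3) If $\varphi$ flows from the positive to the negative node, the potentials differ by $2(z-a)-2\varphi/w$. Thus $\varphi=[w(z-a)]_c$ is an equilibrium, and its output is $2\varphi$. ∎

### B.2 The graph

Each node has a *level* in $\{1,\dots,d+1\}$. Divide the levels $1,\dots,d$ into $h$ consecutive blocks of size $g$. The nodes are grouped into cells and roots, which form a forest.

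- A *cell of rank $i$* contains two nodes of opposite signs for each level in block $i$. These nodes are called *switches*. The cell has its own child cells, one of each rank $1,\dots,i-1$.
- A *root* consists of two adjacent nodes of opposite signs and equal level. It has its own child cells, one of each rank $1,\dots,h$.

For each $j\le d$ we create ten roots of level $j$, called *ramps*. For each clause we create one root of level $d+1$.

Every node $v$ *reads* each level $j$ smaller than its own. This means that $v$ is joined to the unique switch of level $j$ and sign $-s_v$ that lies in the group of $v$ or in a child of that group. There are no further edges.

A cell of rank $i$ and its descendants comprise $2^{i-1}$ cells. Hence $n=(10d+M)(2+2g(2^h-1))$, which satisfies the bounds in Theorem 4.3.

To bound the treewidth, make each group a bag. Edges between groups join a parent $P$ to a child $C$, and their ends have opposite signs. Insert the bags $P\cup C^-$ and $P^-\cup C$, in this order, between $P$ and $C$, where the superscript denotes the negative nodes. This is a tree decomposition with bags of size at most $3g$.

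### B.3 One level

Put $\mu_j=d\cdot10^{d+1-j}$. Let $I_j=[-2\mu_j,2\mu_j]$ for $j\le d$, and let $I_{d+1}=\{0\}$. The two *windows* of level $j\le d$ are $\pm\mu_j+I_{j+1}$. Their union is $J_j\subseteq I_j$.

For a node $v$ of a clause root, let $\epsilon_{vj}$ be $1$, $-1$, or $0$ according to whether variable $j$ occurs positively, negatively, or not at all in the clause. For other nodes, put $\epsilon_{vj}=0$. We choose the numbers in order of decreasing level, writing $W_{j+1}$ for the total weight of the levels above $j$.

- The root of a clause with $\ell$ literals has weights $1$, centers $1-\ell$, and capacity $1$.
- A switch of level $j$ has center $0$ and weight $10W_{j+1}+1$.
- The edge by which $v$ reads level $j$ has capacity $w_v(\mu_j-\epsilon_{vj})$. The total capacity $C_j$ of these edges is at most $2\mu_jW_{j+1}$.
- The ramps of level $j$ are specified in Section B.4. Their centers lie in $I_j$.

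For $b\in\{\pm1\}^{j-1}$, let $\mathcal N_j^b$ be the network induced by the levels $j,\dots,d+1$, with the modified centers
$$a_v^b=a_v-\sum_{i<j}\epsilon_{vi}b_i.$$
All these centers have absolute value at most $2\mu_j$. Let $R_j^b$ be the output of $\mathcal N_j^b$.

At level $d+1$, the number $-a_v^b$ equals $-1$ if $b$ violates the clause of $v$, and is at least $1$ otherwise. Lemma B.1(3) gives
$$R_{d+1}^b(0)=2M-4\,\mathrm{viol}(b).\tag{1}$$

For $j\le d$, the ramps of level $j$ are connected components of $\mathcal N_j^b$. Let $S_j^b$ be the output of the rest of this network.

**Lemma B.2.** *Let $j\le d$, $b\in\{\pm1\}^{j-1}$, $b_j\in\{\pm1\}$, and $b'=(b,b_j)$. For all $z'\in I_{j+1}$,*
$$S_j^b(b_j\mu_j+z')=R_{j+1}^{b'}(z')+2C_jb_j.$$

*Proof.* Take an equilibrium of $\mathcal N_{j+1}^{b'}$ at $z'$, with outflows $y'$. Extend it by $\varphi_{vu}=s_vb_jc_{vu}$ whenever $v$ reads a switch $u$ of level $j$. We show that this is an equilibrium at $z=b_j\mu_j+z'$.

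Every node $v$ above level $j$ has exactly one new edge, so its potential is
$$s_v(b_j\mu_j+z'-a_v^b)-\frac{y'_v}{w_v}-s_vb_j(\mu_j-\epsilon_{vj})=s_v(z'-a_v^{b'})-\frac{y'_v}{w_v}.$$
This is its old potential. Thus the old edges remain in equilibrium, and $|\pi_v|\le4\mu_{j+1}=0.4\mu_j$ by Lemma B.1(2).

A switch $u$ of level $j$ has $|y_u|/w_u\le C_j/w_u\le0.2\mu_j$. Since $|z'|\le0.2\mu_j$, we get $s_ub_j\pi_u\ge0.6\mu_j$. On each new edge, $\pi_u-\pi_v$ therefore has sign $s_ub_j$. As $s_u=-s_v$, the flow is $\varphi_{uv}=s_ub_jc_{uv}$, as required.

Each new edge adds $(s_v-s_u)\varphi_{vu}=2b_jc_{vu}$ to the output. ∎

### B.4 The ramps

We now choose the ramps together with numbers $p_j$ and $q_j\ge0$, starting from $p_{d+1}=2M$ and $q_{d+1}=0$. Write
$$\Delta_j^b(z)=R_j^b(z)-p_j-q_jz.$$

Suppose the levels above $j$ are fixed. Let $W'$ be their total weight plus that of the switches of level $j$. Put
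$$\kappa=2C_j/\mu_j-q_{j+1},\qquad L=W'+q_{j+1}+2|\kappa|.$$
These numbers do not depend on $b$. By Lemma B.1(1), the function
$$T^b(z)=S_j^b(z)-p_{j+1}-q_{j+1}z-\kappa[2z]_{\mu_j}$$
is $L$-Lipschitz. On the window $b_j\mu_j+I_{j+1}$ we have $[2z]_{\mu_j}=b_j\mu_j$. Lemma B.2 therefore gives
$$T^b(b_j\mu_j+z')=\Delta_{j+1}^{(b,b_j)}(z')\qquad(z'\in I_{j+1}).\tag{2}$$

The ramps will realize the function
$$\Lambda(z)=3Lz-\kappa[2z]_{\mu_j}-2L\,\mathrm{dist}(z,J_j).$$
The points $0$, $\pm0.5\mu_j$, $\pm0.8\mu_j$, $\pm\mu_j$, and $\pm1.2\mu_j$ divide $I_j$ into ten intervals. On each, $\Lambda$ is affine with slope between $L-2|\kappa|>0$ and $6L$.

For such an interval $[l,l']$ with slope $\lambda$, give one ramp the weights $\lambda/2$, the centers $(l+l')/2$, and the capacity $\lambda(l'-l)/4$. By Lemma B.1(3), its output has slope $\lambda$ on $[l,l']$ and slope zero elsewhere. The ten outputs thus sum to $\Lambda+p'$ on $I_j$, for a constant $p'$.

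Set $p_j=p_{j+1}+p'$ and $q_j=q_{j+1}+3L$. Then
$$\Delta_j^b(z)=T^b(z)-2L\,\mathrm{dist}(z,J_j)\qquad(z\in I_j).\tag{3}$$
This completes the network. Let $\Delta=\Delta_1$ and $z_b=\sum_{j=1}^d\mu_jb_j$. The points $z_b$ are distinct and lie in the interior of $I_1$.

**Lemma B.3.** *We have $\Delta(z_b)=-4\,\mathrm{viol}(b)$ for all $b\in\{\pm1\}^d$. Every other $z\ge-2\mu_1$ satisfies $\Delta(z)<-4\min_b\mathrm{viol}(b)$.*

*Proof.* Every tail $\sum_{i>j}\mu_ib_i$ lies in $I_{j+1}$. Applying (3) and (2) at each level, followed by (1), gives the first claim.

For the second claim, we prove the following by downward induction on $j$. On $I_j$, the function $\Delta_j^b$ is at most $-4$ times the least number of clauses violated by an extension of $b$. The inequality is strict unless $z$ has the form $\sum_{i=j}^d\pm\mu_i$.

For $j=d+1$, this is (1). For $j\le d$ and $z\in J_j$, it follows from (2), (3), and the induction hypothesis. For $z\in I_j\setminus J_j$, let $\hat z$ be a nearest point of $J_j$. Since $T^b$ is $L$-Lipschitz, (3) gives
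$$\Delta_j^b(z)\le\Delta_j^b(\hat z)-L|z-\hat z|<\Delta_j^b(\hat z).$$
This completes the induction.

Finally, for $z\ge2\mu_1$ the ramps of level $1$ have constant output. The rest of the output is $W'$-Lipschitz with $W'<q_1$, so $\Delta$ decreases there. ∎

### B.5 From networks to contracts

*Proof of Theorem 4.3.* The activities are the nodes of the network. Let $c(v)$ be the total capacity of the edges at $v$, and put $A=10\mu_1+\max_vc(v)/w_v$. Define
$$m_v=2+s_v,\qquad\beta_v=1/w_v,\qquad\omega_v=w_v(Am_v+s_va_v-8\mu_1).$$
Since $|a_v|\le2\mu_1$, we have $\omega_v\ge c(v)$. Create a machine of capacity $2c_{uv}$ for each edge $uv$, and a machine of capacity $\omega_v-c(v)$ for each single node $v$. The rank function is $f(S)=\mathrm{cut}(S)+\omega(S)$, where $\mathrm{cut}(S)$ is the capacity of the edges with exactly one end in $S$.

We claim that $x^\star(A+z)=\omega+y(z)$ for all $z\ge-2\mu_1$. This vector is feasible, because $|y_v|\le c(v)$ and $y(S)\le\mathrm{cut}(S)$. Its marginals are
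$$(A+z)m_v-\frac{\omega_v+y_v}{w_v}=\pi_v+2z+8\mu_1\ge2z-|z|+6\mu_1\ge0,$$
by Lemma B.1(2). Every edge leaving an upper level set of $\pi$ is saturated, so these sets are tight. The claim follows from (F1).

As $\sum_vy_v=0$, we obtain $r(A+z)=m^\top\omega+R_1(z)$. Lemma B.3 gives the assertion with
$$q=q_1,\quad p=m^\top\omega+p_1-q_1A,\quad\alpha_b=A+z_b,\quad\alpha_0=A-2\mu_1,\quad\alpha_1=A+2\mu_1.$$

It remains to bound the numbers. Since $|\kappa|\le4W_{j+1}+q_{j+1}$, each level multiplies $W_j+q_j+1$ by $O(n)$. Each level multiplies a common denominator of the network data by $O(\mu_1)$. All numbers therefore have $(d+\log n)^{O(1)}$ bits. The graph has $O(nd)$ edges, so the construction takes time $2^h(d+M)^{O(1)}$. ∎

*Proof of Theorem 4.2.* Apply Theorem 4.3 with $M=0$. Each $\alpha_b$ is a strict local maximum of $r(\alpha)-q\alpha$, and hence a breakpoint. After rescaling, $B\ge2^{gh}$. The bound follows from $2^h\le n\le20g^2h2^h$. ∎

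*Proof of Theorem 4.1.* We first turn the instance of Theorem 4.3 into a threshold question. Put
$$\frac1\sigma=\max\Big\{4\alpha_1,\ q\alpha_1^2,\ \frac8q,\ \alpha_0+\frac{2|p|}q\Big\},\qquad C=\frac q\sigma-p,\qquad\vartheta=\frac q\sigma-1.$$
Then $C\ge|p|+q\alpha_0\ge r(\alpha_0)$. Add an activity with reward $1$, curvature $\alpha_0/C$, and its own machine of capacity $C$. Then multiply all curvatures by $\sigma$. The treewidth is unchanged, and the principal's utility at the share $\sigma\alpha\in[0,1]$ is
$$V(\alpha)=(1-\sigma\alpha)\big(r(\alpha)+C\min\{\alpha/\alpha_0,1\}\big).$$

On $[0,\alpha_0]$, this is at most $(1-\sigma\alpha)(r(\alpha_0)+C\alpha/\alpha_0)$. That function is increasing there, because $\sigma\alpha_0\le1/4$ and $r(\alpha_0)\le C$. Its value at $\alpha_0$ is $V(\alpha_0)$. So it suffices to consider $\alpha\ge\alpha_0$, where
$$V(\alpha)=\frac q\sigma-q\sigma\alpha^2+(1-\sigma\alpha)\big(r(\alpha)-p-q\alpha\big).$$

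If $b$ satisfies the formula, then $V(\alpha_b)\ge q/\sigma-q\sigma\alpha_1^2\ge\vartheta$. If the formula is unsatisfiable, the last factor is at most $-4$. For $\sigma\alpha\le1/2$, the last term is then at most $-2$. For $\sigma\alpha\ge1/2$, we have $q\sigma\alpha^2\ge q/(4\sigma)\ge2$. In both cases $V(\alpha)\le\vartheta-1$. Thus $\mathrm{OPT}\ge\vartheta$ if and only if the formula is satisfiable.

For (1) and (2), we reduce from finding a clique of size $g\ge2$ in a graph with $\nu\ge g$ vertices. Let $h=\lceil\log_2\nu\rceil$, and regard $gh$ variables as $g$ strings of length $h$. For any two of these strings, and any two values that do not name adjacent vertices, add a clause excluding those values. There are at most $g^24^h$ clauses, and they are satisfiable exactly if the clique exists.

The reduction takes polynomial time and gives treewidth at most $3g-1$. The clique problem is W[1]-hard [DF95], and under ETH it has no algorithm with running time $\phi(g)\nu^{o(g)}$ [CHKX06].

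For (3), let $g=\lfloor(k+1)/3\rfloor\ge2$ and assume $\varepsilon<1$. Pad any CNF formula so that $g$ divides its number $d$ of variables. Then $N\le2^{d/g}(d+M)^{O(1)}$. An $O(N^{g-\varepsilon})$ algorithm would decide satisfiability in time $2^{(1-\varepsilon/g)d}(d+M)^{O(1)}$, contrary to the Strong ETH. ∎

## C Omitted proofs for Section 5

We first show that it suffices to solve a one-parameter problem over the tight sets of a single point.

**Lemma C.1.** *Let $x^0\in P(f)$ be strictly positive, and let $a,a'\in\mathbb R^E$. Suppose that each of $K$ distinct sets is, for some $\lambda$, the unique minimizer of $a(S)+\lambda a'(S)$ among the tight sets of $x^0$. Then some instance on $f$ has $B\ge K/(n+1)^2-1$.*

*Proof.* Rescale $a'$ so that the $K$ values of $\lambda$ lie in $[-1,1]$. Put $u=x^0-\varepsilon a$ and $u'=-\varepsilon a'$. For small $\varepsilon>0$, each of the $K$ sets is the unique minimizer of $f(S)-u(S)-\lambda u'(S)$ over all $S$, at its value of $\lambda$.

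For small $\varepsilon$, the vectors $t=2u+3u'$ and $w=u+3u'$ are positive, and
$$u+\lambda u'=(1-\lambda/3)\,t-(1-2\lambda/3)\,w.$$
Take $m_e=t_e/w_e$ and $\beta_e=1/w_e$. By (F2), each of the $K$ sets equals $\{e:\rho_e(\alpha)\ge\theta\}$ on a nonempty open subset of $(0,2)^2$.

We finish with the count used for Theorem 3.9 of [KLW26]. Between consecutive breakpoints, the marginals lie on $n$ lines, which form at most $(n+1)^2$ cells. So $(0,2)$ contains at least $K/(n+1)^2-1$ breakpoints. Rescaling moves them into $(0,1)$. ∎

The next lemma is a version of the construction in [Car83, MS01, GR19]. We prove it in the form we need. A *list* of length $\nu$ consists of affine functions $A_l(\lambda)$ and numbers $D_l$, for $l=1,\dots,\nu$. For $b\in\{0,1\}^\nu$, put $y_l=b_1+\dots+b_l$ and
$$\Psi^{i,x}(b,\lambda)=\sum_{l=1}^\nu b_l\big(A_l(\lambda)+x+D_l(i+y_{l-1})\big).$$

**Lemma C.2.** *For every $H\ge1$, there is a list of length less than $4^H$ for which $2^{H^2}$ distinct vectors each uniquely minimize $\Psi^{0,0}(\cdot,\lambda)$ for some $\lambda$.*

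*Proof.* Let $Q=2^H$, and let $\lambda$ range over the integers in $[0,Q^H)$. Write $\lambda_j$ for $\lambda$ rounded down to a multiple of $Q^{H-j}$. We prove the following for $j=0,\dots,H$.

> For all $D\in\mathbb R$ and $X\ge0$, there is a list of length $(Q-1)(2^j-1)$ with the following property. For each $\lambda$, a single vector $b$ uniquely minimizes $\Psi^{i,x}(\cdot,\lambda)$ for all $|i|,|x|\le X$, and it satisfies $\sum_lD_lb_l=D\lambda_j$.

The case $j=H$, $D=1$ gives the lemma. For $j=0$, take the empty list.

For $j\ge1$, let $\nu$ be the required length, put $\eta=Q^{H-j}$, and choose $Y>2X+2|D|\eta(X+\nu)$. Concatenate three lists:

1. the list for $j-1$ with parameters $D-Y$ and $X+(Y+|D|)Q^H$;
2. entries $l=1,\dots,Q-1$ with $A_l(\lambda)=Y(l\eta-\frac12-\lambda)$ and $D_l=D\eta$;
3. the list for $j-1$ with parameters $Y$ and $X+\nu$.

We minimize from the end. Earlier ones affect the third part only by increasing its parameter $i$, by at most $\nu$. Its unique minimizer is therefore independent of the earlier bits, and it adds the cost $Y\lambda_{j-1}$ for each earlier one.

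Switching on entry $l$ of the second part now changes the cost by $Y(\lambda_{j-1}+l\eta-\frac12-\lambda)$ plus a term of absolute value less than $Y/2$. So this entry is on exactly if $\lambda_{j-1}+l\eta\le\lambda$. The second part thus contributes $D(\lambda_j-\lambda_{j-1})$ to $\sum_lD_lb_l$.

Up to a constant, what remains is the cost of the first part with $x$ replaced by $x+Y\lambda_{j-1}+D(\lambda_j-\lambda_{j-1})$. This value lies in the range allowed for the first part, so its minimizer is unique and independent of $i$ and $x$. The three contributions sum to
$$(D-Y)\lambda_{j-1}+D(\lambda_j-\lambda_{j-1})+Y\lambda_{j-1}=D\lambda_j.\qquad∎$$

*Proof of Theorem 5.1.* Take the list of Lemma C.2, of length $\nu$. All its numbers can be chosen rational. Since $b_l=y_l-y_{l-1}$ and $b_ly_{l-1}=\binom{y_l}2-\binom{y_{l-1}}2$, we can write
$$\Psi^{0,0}(b,\lambda)=\sum_l\psi_l(y_l,\lambda),$$
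where each $\psi_l$ is affine in $\lambda$ and $\psi_l(0,\lambda)=0$. Give the pair $(l,i)$ the weight $\psi_l(i,\lambda)-\psi_l(i-1,\lambda)$. Then $\Psi^{0,0}(b,\lambda)$ is the total weight of
$$V_b=\{(l,i):1\le i\le y_l\}.$$

Let $\Gamma$ be the digraph on the pairs with $1\le i\le l\le\nu$ and a further vertex $o$. Each $(l,i)$ has arcs to $(l+1,i)$ and $(l-1,i-1)$, where a head outside the range is replaced by $o$. Both kinds of arcs increase $l-2i$, so $\Gamma$ is acyclic. Before the replacement, the arcs lie in a plane lattice and the outside heads are pendant vertices on the outer face. Hence $\Gamma$ is planar.

Call a set of pairs *closed* if no arc of $\Gamma-o$ leaves it. A closed set containing $(l,i)$ with $i\ge2$ also contains $(l-1,i-1)$, and hence $(l,i-1)$. Its columns are therefore initial segments, and their heights satisfy $y_l\le y_{l+1}\le y_l+1$. It follows that the closed sets are exactly the sets $V_b$.

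For cut instances, take $\Gamma-o$ with unit capacities and $\omega\equiv2$. All in-degrees are at most two, so this defines a rank function. The tight sets of $x^0=\omega$ are the closed sets.

For the graphic matroid of $\Gamma$, take $x^0\equiv\frac12$. Let $S$ be a nonempty connected set of arcs with vertex set $U$. By acyclicity, some $v\in U$ has no outgoing arc in $S$. Hence $x^0(S)\le|U|-1=f(S)$, which shows that $x^0\in P(f)$.

Equality requires that every other vertex of $U$ has two outgoing arcs in $S$. Start at such a vertex, and follow arcs of only the first kind, or of only the second kind. Both paths stay in $S$ until they reach $v$. Apart from their start, they meet only in $o$, so $v=o$. The tight sets are therefore exactly the sets of all arcs whose tails lie in a given closed set. Place the weight of each pair on one of its outgoing arcs.

In both cases $n\le\nu(\nu+1)\le16^H$, and Lemma C.1 applies with $K=2^{H^2}$. Thus $B\ge n^{(\log_2n)/16}/(n+1)^2-1$. ∎

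## References

- [Car83] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* PhD thesis, University of Michigan, 1983.
- [CHKX06] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72, 2006.
- [DF95] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoret. Comput. Sci.* 141, 1995.
- [Epp18] D. Eppstein. The parametric closure problem. *ACM Trans. Algorithms* 14, 2018. arXiv:1504.04073.
- [GGW07] J. Geelen, B. Gerards, and G. Whittle. Excluding a planar graph from GF(q)-representable matroids. *J. Combin. Theory Ser. B* 97, 2007.
- [GR19] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019. arXiv:1811.05115.
- [GSS82] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.* 21, 1982.
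- [HY23] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *Israel J. Math.* 256, 2023.
- [Kho91] A. G. Khovanskii. *Fewnomials.* American Mathematical Society, 1991.
- [KLW26] M. Klimm, P. Lippke, and P. Warode. The complexity of continuous contract design over polymatroids. arXiv:2611.04934, 2026.
- [MS01] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.* 63, 2001.
- [MW26] C. Michini and Y. Wang. Polyhedral structures for parametric linear programs. arXiv:2612.23316, 2026.
- [RS86] N. Robertson and P. D. Seymour. Graph minors V: Excluding a planar graph. *J. Combin. Theory Ser. B* 41, 1986.
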